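\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Xt}{\tilde X}
\newcommand{\fj}{f^{(j)}}

\title{Cross-Prediction in Growing Dimension:\\ Sharp Stability Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-prediction, due to Zrnic and Cand\`es, uses $K$ cross-fitted black-box models to draw inferences from labeled and unlabeled data. Its central limit theorem assumes that the dimension $d$ of the estimand is fixed and that $K\delta^2\to0$, where $\delta$ measures the instability of the models. The case of growing $d$ was left open. We determine how much stability this case requires. Under moment and sample-size conditions, the Gaussian approximation holds uniformly over convex sets, for every learner of instability $\delta$, if and only if $\delta^2(d+K\sqrt d)\to0$. When each fold is normalized by its own covariance, the necessary and sufficient condition becomes $K\delta^2\sqrt d\to0$. For polytopes with $p\le e^{\sqrt d}$ facets, both statements hold with $\log p$ in place of $\sqrt d$; this covers simultaneous intervals for far more parameters than there are labels. The thresholds include regimes in which the cross-fitting remainder diverges in norm. The proof compares the statistic, in convex order, with a slightly dilated Gaussian vector.
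\end{abstract}

\section{Introduction}

Predicted labels are now a routine supplement to measured ones, and the analyses that use them seldom stop at one number. A survey analyst may want all the coefficients of a regression. A remote-sensing study may want the averages of many environmental variables at once. Such goals call for a joint confidence region in a dimension that cannot be treated as fixed.

\emph{Cross-prediction} \cite{zc} splits the labeled data into $K$ folds, trains a model without each fold, imputes the missing labels, and corrects the imputations on the held-out folds. Its guarantee, Theorem~2 of \cite{zc}, is a joint central limit theorem (CLT) for an estimand of fixed dimension $d$. The hypothesis is essentially $K\delta^2\to0$, where $\delta$ is the distance between a trained model and a nonrandom reference model. Zrnic and Cand\`es ask how $d$ may be allowed to grow.

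The usual proof writes the standardized statistic as $Z+R$, where $Z$ is the sum of independent terms that the reference model would give, and shows that the remainder $R$ is negligible. In growing dimension this is costly. The norm of $R$ can be of order $\delta\sqrt{Kd}$, and it must be compared with the scale $d^{-1/4}$ on which the Gaussian measure of a convex set can change.

We show that $R$ need not be small, and we find the exact condition that replaces its smallness. We also study \emph{fold normalization}, in which each fold is whitened by its own covariance before averaging. This needs no further training. Table~\ref{tab} summarizes the results. For fixed $K$ and general convex sets, the remainder argument allows $d\ll\delta^{-4/3}$. The true limit for cross-prediction is $d\ll\delta^{-2}$, and fold normalization raises it to $d\ll\delta^{-4}$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
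\toprule
Sets & Remainder argument & Cross-prediction & Fold-normalized\\
 & (sufficient) & (sharp) & (sharp)\\
\midrule
boxes & $K\delta^2\log^2d$ & $\delta^2(\log^2d+K\log d)$ & $K\delta^2\log d$\\
Euclidean balls & $K\delta^2d$ & $\delta^2(d+K\sqrt d)$ & $K\delta^2\sqrt d$\\
all convex sets & $K\delta^2d^{3/2}$ & $\delta^2(d+K\sqrt d)$ & $K\delta^2\sqrt d$\\
\bottomrule
\end{tabular}
\caption{The quantity that must vanish for the Gaussian approximation to hold, for $d\ge2$. For fixed $d$, every entry reduces to the condition $K\delta^2\to0$ of \cite{zc}.}
\label{tab}
\end{table}

The dependence on $d$ matters for coverage. Whenever $d\to\infty$, there are learners with $K\delta^2\to0$ for which both confidence sets of \cite{zc} have coverage tending to zero. On the positive side, we give a data-driven confidence set that is asymptotically exact up to the fold-normalized threshold. We also extend the asymptotic normality of the estimator in generalized linear models to growing $d$ and growing $K$.

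\section{Problem setup}

We observe $n$ i.i.d.\ pairs $(X_i,Y_i)$ and, independently, $N\ge n$ i.i.d.\ feature vectors $\Xt_i$ distributed as $X_1$. Labels may be vector-valued. Put $r=n/N$, and let $(X,Y)$ be a fresh pair. The estimand $\theta^*\in\R^d$ minimizes $L(\theta)=\E[\ell_\theta(X,Y)]$, where the loss is convex in $\theta$ and $\nabla L(\theta)=\E[\nabla\ell_\theta(X,Y)]$; subgradients are allowed. The distribution, loss, learner, $N$, $K$ and $d$ may all depend on $n$.

For $3\le p\le\infty$, let $\A_p$ be the family of intersections of at most $p$ closed half-spaces of $\R^d$. Thus $\A_\infty$ consists of all closed convex sets, and $p\ge2d$ covers boxes. Let $G\sim\N(0,I_d)$, with law $\gamma$. For a random vector $W$ we study
\[
\rho_p(W)=\sup_{A\in\A_p}|\P(W\in A)-\gamma(A)|.
\]
The thresholds depend on the family through
\[
D=\min\{\sqrt d,\ \log p\}\ge1.
\]

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Tails of a random vector $\xi$ are measured by
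\[
\|\xi\|_*=\sup_{\|u\|=1}\|u^\top(\xi-\E\xi)\|_{L^4}
\qquad\text{or}\qquad
\|\xi\|_*=\sup_{\|u\|=1}\|u^\top(\xi-\E\xi)\|_{\psi_1}.
\]
We call these the \emph{fourth-moment case} and the \emph{sub-exponential case}.

\subsection{Related work}

\textbf{Prediction-powered inference.} The debiasing step comes from \cite{ppi}, and its cross-fitted form from \cite{zc}. Later CLTs for cross-fitted prediction-powered or split-sample estimators include \cite{fava25,leekim,design}. They concern targets of fixed dimension and assume that the models converge, at no particular rate. Our lower bound shows that a rate is unavoidable for joint inference once $d$ grows.

\textbf{Theory of cross-validation.} Stability-based CLTs were developed in \cite{bayle,austern}. Kissel and Lei \cite{kissel} obtain Gaussian comparisons for maxima of many cross-validated risks, under conditions on the effect of replacing individual training points. Fava \cite{fava26} proves normality with a variance that includes the correlation between folds, under a locality condition, and He and Yan \cite{heyan} exhibit non-normal limits. We impose no structure on the dependence between a model and its training data. Applying Jensen's inequality across folds goes back at least to \cite{blum}. We apply it to the remainder alone, keeping $Z$ intact.

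\textbf{Inference on many parameters.} The closest results are those on simultaneous inference with learned nuisance functions \cite{belloni,quintas}. They treat boxes, by combining a maximum-norm bound on the remainder with Gaussian anti-concentration. The first column of conditions in Table~\ref{tab} records what this type of argument yields in our setting. We know of no earlier sharp threshold relating stability to dimension. A separate literature \cite{lin,chang} removes the nonlinear bias in a single functional of a high-dimensional parameter.

\textbf{High-dimensional Gaussian approximation.} For independent summands, convex sets are treated in \cite{bentkus,zhai,fangkoike} and boxes in \cite{cck}. We use the Wasserstein bound of Bonis \cite{bonis}, the smooth-maximum form of Lindeberg's method \cite{chatterjee}, and the perimeter bounds of Ball and Nazarov \cite{ball,nazarov}. The number $D$ is the order of the largest derivative of $\gamma(A)$ under dilation. This derivative is studied, under the name of convex influence, in \cite{dns}. The use of random polytopes as extremal sets is due to Nazarov.

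\textbf{Variance-stabilizing weights.} Inverse-standard-deviation weights are used in \cite{luedtke} to obtain a martingale CLT under sequential training. Fold normalization is a matrix version of that idea. Under cross-fitting there is no martingale, and the weights remove only the first-order effect of instability.

\section{Cross-prediction and fold normalization}

Partition $[n]$ into consecutive folds $I_1,\dots,I_K$ of size $n/K$, where $K\ge2$. The model $\fj$ is trained on the labeled data outside $I_j$, by an algorithm that may be randomized or asymmetric. Let $\bar f$ be a nonrandom reference model. The choice in \cite{zc} is $\bar f(x)=\E[f^{(1)}(x)]$. Our upper bounds hold for any choice, and our lower bounds hold for this one.

Write $\ell_\theta=\ell_\theta(X,Y)$ and $\ell_\theta^f=\ell_\theta(X,f(X))$. The debiased loss of fold $j$ is
\[
L^{(j)}(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(\Xt_i,\fj(\Xt_i))-\frac Kn\sum_{i\in I_j}\Big(\ell_\theta(X_i,\fj(X_i))-\ell_\theta(X_i,Y_i)\Big).
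\]
The cross-prediction estimator $\hat\theta^+$ minimizes $L^+=K^{-1}\sum_jL^{(j)}$.

Fix a nonrandom $\theta$. For a fixed model $f$, let
\[
V(f)=r\,\Var(\nabla\ell_\theta^f)+\Var(\nabla\ell_\theta^f-\nabla\ell_\theta),
\]
and put $\bar V=V(\bar f)$ and $V_j=V(\fj)$. The statistic in Theorem~2 of \cite{zc} and its fold-normalized version are
\[
S=\sqrt n\,\bar V^{-1/2}\big(\nabla L^+(\theta)-\nabla L(\theta)\big),
\qquad
S^\circ=\frac{\sqrt n}K\sum_{j=1}^KV_j^{-1/2}\big(\nabla L^{(j)}(\theta)-\nabla L(\theta)\big).
\]
Square roots are symmetric, and pseudo-inverses are used for singular matrices.

\section{Inference for the mean}

We start with $\theta^*=\E[Y]\in\R^d$ and $\ell_\theta=\frac12\|Y-\theta\|^2$. Here $S=-\sqrt n\,\bar V^{-1/2}(\hat\theta^+-\theta^*)$. Fix a constant $M\ge1$, and let $\delta=\delta_n\in(0,1]$.

\begin{assumption}\label{ass:mean}
The matrices $\Var(\bar f(X))$ and $\Var(\bar f(X)-Y)$ are at least $M^{-2}I$, and $\|Y\|_*,\|\bar f(X)\|_*\le M$. Call a fixed model $f$ \emph{good} if
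\[
\big\|\Var\big(f(X)-\bar f(X)\big)\big\|\le\delta^2\qquad\text{and}\qquad\|f(X)\|_*\le M.
\]
The probability $\eta_n$ that some $\fj$ is not good tends to zero.
\end{assumption}

The matrix bounded by $\delta^2$ is the one in the stability condition of \cite{zc}. When $d$ and $K$ are fixed, that condition gives this bound, with probability tending to one, for some $\delta\to0$.

Even a sum of independent vectors needs enough observations to be close to Gaussian. We account for this through
\begin{equation}\label{eq:e}
e_n=\begin{cases}(\kappa d^2/n)^{1/2}&\text{in the fourth-moment case},\\
(\kappa\log^{10}p/n)^{1/6}&\text{in the sub-exponential case},\end{cases}
\end{equation}
where $\kappa=K^4$. If good models are also required to satisfy $\|f(X)-\bar f(X)\|_*\le M\delta$, then $\kappa=1+K^2\delta^2$ may be used instead. We call this the \emph{refined} choice.

\begin{theorem}[Cross-prediction CLT for a mean of growing dimension]\label{thm:mean}
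Suppose that Assumption~\ref{ass:mean} holds and $\sqrt D\,e_n\to0$.
\begin{enumerate}
\item[(i)] If $\delta^2D(D+K)\to0$, then $\rho_p(S)\to0$.
\item[(ii)] If $K\delta^2D\to0$, then $\rho_p(S^\circ)\to0$.
\end{enumerate}
\end{theorem}

For fixed $K$ and convex sets, the condition $\sqrt D\,e_n\to0$ reads $d=o(n^{2/5})$. This is the range obtained for independent summands in \cite{fangkoike}. For boxes and sub-exponential tails it reads $\log d=o(n^{1/13})$. We do not claim that these two exponents are optimal. For fixed $d$, the refined choice allows every $K\le n$ with $K\delta^2\to0$.

The two stability conditions cannot be weakened, however large the sample is.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $N,K,d,p,\delta$ be any sequences as above. For each statement below there is a sequence of mean estimation problems and learners for which it holds. These satisfy Assumption~\ref{ass:mean} and its refinement in both tail cases, with an absolute constant $M$, with $\eta_n=0$, and with $\bar f=\E[f^{(1)}]$.
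\begin{enumerate}
\item[(i)] If $\delta^2D(D+K)\not\to0$, then $\rho_p(S)\not\to0$.
\item[(ii)] If $K\delta^2D\not\to0$, then $\rho_p(S^\circ)\not\to0$.
\item[(iii)] Let $d\to\infty$ and fix $\alpha\in(0,1)$. If $K\delta^2\sqrt d\to\infty$, then $\P(\|S\|^2\le\chi^2_{d,1-\alpha})\to0$. If $K\delta^2\log d\to\infty$, then $\P(\|S\|_\infty\le z_{1-\alpha/(2d)})\to0$.
\end{enumerate}
Parts (i) and (ii) remain true when $\A_p$ is replaced by the centered balls, with $D=\sqrt d$, or by the centered cubes, with $D=\log(2d)$.
\end{theorem}

The probabilities in (iii) are the coverages of the chi-squared set and the Bonferroni box in Corollary~2 of \cite{zc}, computed with the exact $\bar V$. Theorem~\ref{thm:lower} is a worst-case statement about $S$ and $S^\circ$; particular learners can behave better.

\section{Inference for general M-estimation}

For a general loss, gradients take the place of labels and predictions.

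\begin{assumption}\label{ass:general}
Assumption~\ref{ass:mean} holds with $Y$, $\bar f(X)$ and $f(X)$ replaced by $\nabla\ell_\theta$, $\nabla\ell_\theta^{\bar f}$ and $\nabla\ell_\theta^f$.
\end{assumption}

The same replacement is made in the refined choice of $\kappa$. Our main result is the following finite-sample bound, which contains Theorem~\ref{thm:mean}.

\begin{theorem}[Cross-prediction CLT in growing dimension]\label{thm:general}
Under Assumption~\ref{ass:general}, there is a constant $C$, depending only on $M$, such that
\begin{align*}
\rho_p(S)&\le C\big(D\delta+DK\delta^2+\sqrt D\,e_n\big)^{1/3}+\eta_n,\\
\rho_p(S^\circ)&\le C\big(DK\delta^2+\sqrt D\,e_n\big)^{1/3}+\eta_n.
\end{align*}
\end{theorem}

Here is the idea of the proof. Write the statistic as $Z+R$, where $R$ is the average of $K$ terms $R_j$, one for each model. We know nothing about their joint law. However, $Z+tR$ is the average of the vectors $Z+tR_j$, and each of these is a sum of independent terms given the training data of $\fj$. It follows that $Z+2R$ and $Z-2R$ are both approximately dominated, in convex order, by $\sqrt{1+\varepsilon}\,G$, with $\varepsilon$ of order $\delta+K\delta^2$. Fold normalization cancels the term $\delta$. Now, if adding $R$ carries $Z$ across the boundary of a convex set from a point not too close to it, then a suitable convex function has a large second difference at $Z$. The domination bounds the mean of that second difference, so such crossings are rare.

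Since $\nabla L(\theta^*)=0$, the theorem gives confidence sets of any convex shape. Its proof also shows that conservative coverage needs no dimension-dependent rate of stability.

\begin{cor}[Inference via cross-prediction]\label{cor:sets}
Let Assumption~\ref{ass:general} hold at $\theta^*$, and let $A\in\A_p$ have $\gamma(A)=1-\alpha\in(0,1)$. Writing $\bar V_\theta$ for $\bar V$ at $\theta$, put $\mathcal C(A)=\{\theta:\sqrt n\,\bar V_\theta^{-1/2}\nabla L^+(\theta)\in A\}$.
\begin{enumerate}
\item[(i)] If $\delta^2D(D+K)\to0$ and $\sqrt D\,e_n\to0$, then $\P(\theta^*\in\mathcal C(A))\to1-\alpha$.
\item[(ii)] If $A=-A$ and $0<h\le1$, then, with $C$ depending only on $M$ and $\alpha$,
\[
\P\big(\theta^*\in\mathcal C((1+h)A)\big)\ge1-\alpha-C(\delta+K\delta^2+e_n)/h-\eta_n.
\]
\end{enumerate}
\end{cor}

\subsection{Example: quantile regression}

Theorem~\ref{thm:general} asks for no smoothness in $\theta$. For regression at quantile level $\tau$, we have $\nabla\ell_\theta=X(\mathbf 1\{Y\le X^\top\theta\}-\tau)$. If $\sup_{\|u\|=1}\E(u^\top X)^4$ is bounded, the Cauchy--Schwarz inequality gives
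\[
\|\Var(\nabla\ell^f_\theta-\nabla\ell^{\bar f}_\theta)\|\le C\,\P\big(\mathbf 1\{f(X)\le X^\top\theta\}\ne\mathbf 1\{\bar f(X)\le X^\top\theta\}\big)^{1/2}.
\]
Thus $\delta$ carries no hidden factor of $d$.

\subsection{Example: generalized linear models}

Let $\ell_\theta=-YX^\top\theta+\psi(X^\top\theta)$, where $\psi$ is a fixed convex function with bounded second and third derivatives. This includes linear and logistic regression. The models may use features other than the regressors $X$. Since $\nabla\ell_\theta^f-\nabla\ell_\theta^{\bar f}=X(\bar f-f)$, the same argument shows that $\delta$ is controlled by $\max_j\|\fj-\bar f\|_{L^4}$. Put $H=\nabla^2L(\theta^*)$ and $\bar\Sigma=H^{-1}\bar VH^{-1}$.

\begin{theorem}[Asymptotic normality of the estimator]\label{thm:glm}
Let Assumption~\ref{ass:general} hold at $\theta^*$, with $H\succeq M^{-1}I$ and $\sup_{\|u\|=1}\E(u^\top X)^8\le M$. Suppose that $\sqrt D\,e_n\to0$, $d^2D=o(n)$ and $d^4=o(N)$. If $\delta^2D(D+K)\to0$, then
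\[
\rho_p\big(\sqrt n\,\bar\Sigma^{-1/2}(\hat\theta^+-\theta^*)\big)\to0.
\]
\end{theorem}

The corresponding statement in \cite{zc} keeps both $d$ and $K$ fixed. For losses other than these and the squared loss, our results concern the gradient and the confidence sets obtained from it.

\section{Variance estimation}

Unlike $\bar V$, the matrix $V_j$ involves only a model that has been trained, so it can be estimated directly. Let $\hat V_{j,\theta}$ be $r$ times the sample covariance of $\nabla\ell_\theta^{\fj}$ on the unlabeled data, plus the sample covariance of $\nabla\ell_\theta^{\fj}-\nabla\ell_\theta$ on fold $j$. Define
\[
\mathcal C_\alpha^\circ=\bigg\{\theta:\ \bigg\|\frac1K\sum_{j=1}^K\hat V_{j,\theta}^{-1/2}\nabla L^{(j)}(\theta)\bigg\|^2\le\frac{\chi^2_{d,1-\alpha}}n\bigg\}.
\]

\begin{cor}[Inference via fold normalization]\label{cor:feasible}
Let Assumption~\ref{ass:general} hold at $\theta^*$ in the fourth-moment case. If $K^4d^3=o(n)$ and $K\delta^2\sqrt d\to0$, then $\P(\theta^*\in\mathcal C_\alpha^\circ)\to1-\alpha$.
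\end{cor}

\appendix
\section{Proofs}

Constants $c,C>0$ depend only on $M$ and may change from line to line. We use two published facts.

\begin{fact}[Ball, Nazarov]\label{fact:shift}
Let $U$ be a set of at most $p$ unit vectors, and let $B(s)=\{x:u^\top x\le b_u+s\text{ for all }u\in U\}$. For $s\ge0$,
\[
\gamma(B(s))-\gamma(B(0))\le s\min\{4d^{1/4},\sqrt{2\log p}+2\}\le C\sqrt D\,s.
\]
\end{fact}

The first bound is Ball's inequality \cite{ball} in its parallel-set form \cite{bentkus}; note that $B(0)$ is the inner parallel set of $B(s)$ at distance $s$. The second is Nazarov's inequality \cite{nazarov,ccknaz}.

\begin{fact}[Bonis \cite{bonis}]\label{fact:bonis}
If $\zeta_1,\dots,\zeta_k\in\R^d$ are i.i.d., centered, and have identity covariance, then for an absolute constant $C$,
\[
W_2\Big(k^{-1/2}\sum_i\zeta_i,\ G\Big)\le Cd^{1/4}\big\|\E[\zeta_1\zeta_1^\top\|\zeta_1\|^2]\big\|_F^{1/2}\,k^{-1/2}.
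\]
\end{fact}

\subsection{Proof of Theorems \ref{thm:mean} and \ref{thm:general} (CLT in growing dimension)}

It suffices to prove Theorem~\ref{thm:general}. We may assume that $K\delta^2$ is below a small constant, since otherwise the bounds are trivial. We first decompose the statistic, then prove four lemmas, and then combine them.

\paragraph{Decomposition.} For a fixed model $f$, let $\phi_f(x,y)$ and $\tilde\phi_f(x)$ be the centered versions of
\[
\nabla\ell_\theta(x,y)-\nabla\ell_\theta(x,f(x))\qquad\text{and}\qquad\sqrt r\,\nabla\ell_\theta(x,f(x)).
\]
Let $T_j=\bar V^{-1/2}$ when treating $S$, and $T_j=V_j^{-1/2}$ when treating $S^\circ$. Put
\[
g=\bar V^{-1/2}\phi_{\bar f},\qquad\tilde g=\bar V^{-1/2}\tilde\phi_{\bar f},\qquad
\Delta_j=T_j\phi_{\fj}-g,\qquad\tilde\Delta_j=T_j\tilde\phi_{\fj}-\tilde g,
\]
except that $\Delta_j=\tilde\Delta_j=0$ if $\fj$ is not good. Define $R=K^{-1}\sum_jR_j$ and
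\[
Z=\frac1{\sqrt n}\sum_{i=1}^ng(X_i,Y_i)+\frac1{\sqrt N}\sum_{i=1}^N\tilde g(\Xt_i),\qquad
R_j=\frac K{\sqrt n}\sum_{i\in I_j}\Delta_j(X_i,Y_i)+\frac1{\sqrt N}\sum_{i=1}^N\tilde\Delta_j(\Xt_i).
\]
Outside an event of probability $\eta_n$, the statistic equals $Z+R$.

Moments of these functions are taken over a fresh observation, with $\fj$ held fixed. By Assumption~\ref{ass:general}, $cI\preceq\bar V\preceq CI$, and
\begin{equation}\label{eq:base}
\Var(g)+\Var(\tilde g)=I,\quad\Var(g)\succeq cI,\quad\Var(\tilde g)\succeq crI,\quad\|g\|_*\le C,\quad\|\tilde g\|_*\le C\sqrt r.
\end{equation}
For a good model, Cauchy--Schwarz gives $\|V_j-\bar V\|\le C\delta$. The map
\[
V\mapsto V^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(V+tI)^{-1}dt
\]
is Lipschitz in operator norm on $\{V\succeq cI\}$, by the resolvent identity. Hence $\|T_j-\bar V^{-1/2}\|\le C\delta$. Let $m=K$, or $m=1+K\delta$ under the refined choice of $\kappa$. We obtain
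\begin{equation}\label{eq:pert}
\Var(\Delta_j)\preceq C\delta^2I,\quad\Var(\tilde\Delta_j)\preceq Cr\delta^2I,\quad K\|\Delta_j\|_*\le Cm,\quad\|\tilde\Delta_j\|_*\le C\sqrt r.
\end{equation}
Finally, let $B_j=\Cov(g,\Delta_j)+\Cov(\Delta_j,g)+\Cov(\tilde g,\tilde\Delta_j)+\Cov(\tilde\Delta_j,\tilde g)$. This is zero if $\fj$ is not good, and otherwise
\[
B_j=T_jV_jT_j-I-\Var(\Delta_j)-\Var(\tilde\Delta_j).
\]
For $S^\circ$ we have $T_jV_jT_j=I$. Therefore
\begin{equation}\label{eq:nu}
\|B_j\|\le C\nu,\qquad\text{where }\nu=\delta\text{ for }S\text{ and }\nu=\delta^2\text{ for }S^\circ.
\end{equation}

Let $\F$ be the class of finite functions on $\R^d$ that are suprema of at most $p+1$ affine functions with slopes of norm at most one. Its members are convex and $1$-Lipschitz, and the class is closed under translation of the argument.

\begin{lemma}\label{lem:replace}
Let $\xi_1,\dots,\xi_k$ be i.i.d.\ and centered, with covariance $\Sigma\succ0$ and $\|\xi_1\|_*\le a$. For $F\in\F$ and $w>0$,
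\[
\Big|\E F\Big(w\sum_i\xi_i\Big)-\E F\big(w\sqrt k\,\Sigma^{1/2}G\big)\Big|\le
\begin{cases}Cwda^2\|\Sigma\|^{1/2}\|\Sigma^{-1}\|&\text{in the fourth-moment case},\\
Cwak^{1/3}\log^{5/3}p&\text{in the sub-exponential case}.\end{cases}
\]
\end{lemma}

\begin{proof}
In the first case, put $\zeta=\Sigma^{-1/2}\xi_1$. For unit $u$, Cauchy--Schwarz gives $\E[(u^\top\zeta)^2\|\zeta\|^2]\le da^4\|\Sigma^{-1}\|^2$. The Frobenius norm in Fact~\ref{fact:bonis} is thus at most $d^{3/2}a^4\|\Sigma^{-1}\|^2$. The claim follows because $F$ is $1$-Lipschitz.

In the second case we may assume $p<\infty$. Write $F(x)=\max_l(u_l^\top x+c_l)$, and let $F_\beta(x)=\beta^{-1}\log\sum_le^{\beta(u_l^\top x+c_l)}$. Then $0\le F_\beta-F\le\beta^{-1}\log(p+1)$. The third derivative of $F_\beta$ in direction $v$ is $\beta^2$ times the third central moment of a distribution on the numbers $u_l^\top v$. Its modulus is therefore at most $8\beta^2\max_l|u_l^\top v|^3$. Also, $\E\max_l|u_l^\top\xi_1|^3\le Ca^3\log^3p$, and the same holds for $\Sigma^{1/2}G$. Replace the summands by Gaussian vectors one at a time. The first two Taylor terms match, so the total error is at most
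\[
\beta^{-1}\log(p+1)+C\beta^2kw^3a^3\log^3p.
\]
Optimizing over $\beta$ gives the claim.
\end{proof}

The next lemma is the only step that deals with the dependence between folds.

\begin{lemma}[Convex domination]\label{lem:cx}
There is $\varepsilon\in[0,C(\nu+K\delta^2)]$ such that, for every $F\in\F$,
\[
\E F(Z\pm2R)\le\E F(\sqrt{1+\varepsilon}\,G)+Ce_n,\qquad|\E F(Z)-\E F(G)|\le Ce_n.
\]
\end{lemma}

\begin{proof}
The second claim follows by applying Lemma~\ref{lem:replace} to each of the two independent sums in $Z$, using \eqref{eq:base}.

For the first, let $t=\pm2$. By convexity, $F(Z+tR)\le K^{-1}\sum_jF(Z+tR_j)$, so it suffices to treat one $j$. With $Z_{-j}=n^{-1/2}\sum_{i\notin I_j}g(X_i,Y_i)$,
\[
Z+tR_j=Z_{-j}+\frac1{\sqrt n}\sum_{i\in I_j}(g+tK\Delta_j)(X_i,Y_i)+\frac1{\sqrt N}\sum_{i=1}^N(\tilde g+t\tilde\Delta_j)(\Xt_i).
\]
Condition on $\fj$ and on the labeled data outside $I_j$. Then $Z_{-j}$ is fixed, and the other two terms are independent sums of centered i.i.d.\ vectors.

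To keep the covariances well conditioned, add independent $\N(0,C_1K^2\delta^2I)$ noise to each summand $g+tK\Delta_j$, and independent $\N(0,C_1r\delta^2I)$ noise to each summand $\tilde g+t\tilde\Delta_j$. By Jensen's inequality this can only increase the mean of $F$. Call the new summands $\xi$ and $\tilde\xi$. Since $\Var(U+U')\succeq\frac12\Var(U)-\Var(U')$, the bounds \eqref{eq:base} and \eqref{eq:pert} give, for a large enough constant $C_1$,
\[
c(1+K\delta)^2I\preceq\Var(\xi)\preceq C(1+K\delta)^2I,\quad\|\xi\|_*\le Cm,\qquad
crI\preceq\Var(\tilde\xi)\preceq CrI,\quad\|\tilde\xi\|_*\le C\sqrt r.
\]
Use Lemma~\ref{lem:replace} to replace both sums by Gaussian vectors. In the two tail cases the cost is at most, respectively,
\[
\frac{Cdm^2}{(1+K\delta)\sqrt n}+\frac{Cd}{\sqrt N}
\qquad\text{and}\qquad
C\Big(\frac{m^6\log^{10}p}{K^2n}\Big)^{1/6}+C\Big(\frac{\log^{10}p}N\Big)^{1/6}.
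\]
Both are at most $Ce_n$. Indeed, $N\ge n$, and $K\delta^2\le1$ implies that $m^4/(1+K\delta)^2$ and $m^6/K^2$ are at most $C\kappa$ for either choice of $\kappa$.

The sum of the two Gaussian vectors has conditional covariance
\begin{align*}
&\tfrac1K\Var(g)+\Var(\tilde g)+tB_j+t^2\big(K\Var(\Delta_j)+\Var(\tilde\Delta_j)\big)+C_1(K+r)\delta^2I\\
&\qquad\preceq\ \Gamma:=\tfrac1K\Var(g)+\Var(\tilde g)+\varepsilon I,
\end{align*}
where $\varepsilon=C(\nu+K\delta^2)$, by \eqref{eq:pert} and \eqref{eq:nu}. Increasing a Gaussian covariance increases the mean of a convex function. Since $\Gamma$ is nonrandom, removing the conditioning yields
\[
\E F(Z+tR_j)\le\E F(Z_{-j}+\Gamma^{1/2}G)+Ce_n,
\]
with $G$ independent of the data. Lemma~\ref{lem:replace} now replaces $Z_{-j}$ by a Gaussian vector of covariance $(1-1/K)\Var(g)$, at cost $Ce_n$. The total covariance is then $(1+\varepsilon)I$.
\end{proof}

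We now pass from convex functions to probabilities.

\begin{lemma}[Crossing bound]\label{lem:cross}
Let $q$ be a finite supremum of at most $p$ affine functions with slopes of norm at most $\Lambda$. Suppose that $q(tx)\le tq(x)$ for all $x$ and $t\ge1$. Put $\omega=C(\varepsilon\,\E[q(G)_+]+\Lambda e_n)$, with $C$ large enough. Then, for all $s\in\R$ and $h>0$,
\[
\P(q(G)>s+2h)-\frac\omega h\ \le\ \P(q(Z+R)>s)\ \le\ \P(q(G)>s-2h)+\frac\omega h.
\]
\end{lemma}

\begin{proof}
Let $F_s=(q-s)_+$, so that $F_s/\Lambda\in\F$, and let
\[
Q(z,v)=F_s(z+2v)+F_s(z-2v)-2F_s(z)\ge0.
\]
We claim that $Q(z,v)\ge h$ in each of two situations.
\begin{itemize}
\item If $q(z)\le s-h$ and $q(z+v)>s$, then $F_s(z)=0$ and $q(z+2v)\ge2q(z+v)-q(z)>s+h$.
\item If $q(z)=s+y$ with $y\ge h$, and $q(z+v)\le s$, write $z=\frac23(z+v)+\frac13(z-2v)$. Convexity gives $q(z-2v)\ge s+3y$, so $Q(z,v)\ge3y-2y\ge h$.
\end{itemize}
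By Markov's inequality,
\begin{equation}\label{eq:markov}
\P(q(Z)>s+h)-\frac{\E Q(Z,R)}h\le\P(q(Z+R)>s)\le\P(q(Z)>s-h)+\frac{\E Q(Z,R)}h.
\end{equation}
For $t\ge1$ we have $F_s(tx)-F_s(x)\le(t-1)q(x)_+$. Lemma~\ref{lem:cx} therefore gives
\[
\E Q(Z,R)\le2\E\big[F_s(\sqrt{1+\varepsilon}\,G)-F_s(G)\big]+C\Lambda e_n\le\varepsilon\,\E[q(G)_+]+C\Lambda e_n.
\]
It remains to replace $Z$ by $G$ in \eqref{eq:markov}. For any $s'$,
\[
\mathbf 1\{q>s'+h\}\le(F_{s'}-F_{s'+h})/h\le\mathbf 1\{q>s'\}.
\]
By the second claim of Lemma~\ref{lem:cx}, the means of the middle function at $Z$ and at $G$ differ by at most $C\Lambda e_n/h$. Taking $s'=s+h$ and $s'=s-2h$ completes the proof.
\end{proof}

The last lemma represents a convex set by a function to which Lemma~\ref{lem:cross} applies.

\begin{lemma}\label{lem:gauge}
Let $A\in\A_p$, $A\ne\R^d$, and $\gamma(A)\ge e^{-\lambda^2/2}$ with $\lambda\ge1$. There is a function $q$ as in Lemma~\ref{lem:cross}, with $\Lambda=D^{-1/2}$, such that
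\[
A=\{q\le1\},\qquad\E[q(G)_+]\le2\lambda,\qquad\P(1-h<q(G)\le1+h)\le C\lambda Dh\quad\text{for all }h>0.
\]
\end{lemma}

\begin{proof}
Write $A=\{x:u^\top x\le b_u\text{ for all }u\in U\}$, with at most $p$ unit vectors $u$. Each of these half-spaces has measure at least $e^{-\lambda^2/2}$, so $b_u\ge-\lambda$. Put $w=\lambda+\sqrt D$ and
\[
q(x)=\sup_{u\in U}\frac{u^\top x+w}{b_u+w}.
\]
The denominators are at least $\sqrt D$. Hence $A=\{q\le1\}$, and the slopes have norm at most $D^{-1/2}$. Since $w>0$, we have $q(tx)\le tq(x)$ for $t\ge1$.

Let $\mu=\E[\mathrm{dist}(G,A)]$. Gaussian concentration gives $\gamma(A)\le e^{-\mu^2/2}$, so $\mu\le\lambda$. Since $q(x)_+\le1+\mathrm{dist}(x,A)$, we get $\E[q(G)_+]\le2\lambda$.

For the last claim we may assume $h\le1/2$. Let $|t-1|\le1/2$. The set $\{q\le t\}$ has offsets $tb_u+(t-1)w$, and $tA$ has offsets $tb_u$. By Fact~\ref{fact:shift}, their measures differ by at most $C\sqrt D\,w|t-1|\le C\lambda D|t-1|$. It is thus enough to show that
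\begin{equation}\label{eq:dilate}
|\gamma(tA)-\gamma(A)|\le CD|t-1|.
\end{equation}
Pinsker's inequality for $\N(0,I)$ and $\N(0,t^{-2}I)$ gives the bound $C\sqrt d\,|t-1|$. For finite $p$, let $a=\sqrt{2\log p}$, and move the offsets from $b_u$ to $tb_u$ in two groups. Those with $|b_u|\le2a$ move by at most $2a|t-1|$. By monotonicity and Nazarov's bound, this changes the measure by at most $Ca^2|t-1|$. Each remaining offset changes it by at most
\[
|t-1|\,|b_u|\,e^{-b_u^2/8}\le2a|t-1|/p.
\]
The total is at most $C|t-1|\log p$, which proves \eqref{eq:dilate}.
\end{proof}

\paragraph{Conclusion.} Let $\chi=D\varepsilon+\sqrt D\,e_n$. We may assume $\chi\le1/4$. Put $\lambda=\sqrt{\log(1/\chi)}\ge1$. The empty set and $\R^d$ contribute no error, so let $A\in\A_p$ be any other set.

If $\gamma(A)\ge\sqrt\chi$, apply Lemmas~\ref{lem:cross} and \ref{lem:gauge} with $s=1$ and $h=\sqrt\chi/D$. This gives
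\[
|\P(Z+R\in A)-\gamma(A)|\le C\lambda Dh+\frac{C(\lambda\varepsilon+e_n/\sqrt D)}h\le C\lambda\sqrt\chi.
\]
If $\gamma(A)<\sqrt\chi$, raise all offsets of $A$ by a common amount. The measure varies continuously, by Fact~\ref{fact:shift}, and tends to one. So $A$ is contained in some $A'\in\A_p$ with $\gamma(A')=\sqrt\chi$, and $\P(Z+R\in A)\le\sqrt\chi+C\lambda\sqrt\chi$. In all,
\[
\rho_p(Z+R)\le C\sqrt{\chi\log(1/\chi)}\le C\chi^{1/3}.
\]
Substituting $\varepsilon\le C(\nu+K\delta^2)$ and \eqref{eq:nu}, and adding $\eta_n$, proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower} (sharpness)}

We build learners that dilate the Gaussian limit. The following lemma shows that dilations of size $1/D$ can be detected.

\begin{lemma}\label{lem:detect}
Let $\sigma=\sigma_n>0$ be independent of $G$. If $\rho_p(\sigma G)\to0$, then $D\log\sigma\to0$ in probability. The same holds with centered balls and $D=\sqrt d$, or with centered cubes and $D=\log(2d)$.
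\end{lemma}

\begin{proof}
Let $k=\lfloor\min\{p,e^{\sqrt d}\}/2\rfloor\ge1$, so that $\log(2k)\asymp D$. Let $\zeta_1,\dots,\zeta_k$ be standard Gaussian vectors, independent of each other and of $(\sigma,G)$, and put $T=\max_i|\zeta_i^\top G|$. Each set $\{x:\max_i|\zeta_i^\top x|\le t\}$ belongs to $\A_p$. Averaging over the $\zeta_i$ shows that the Kolmogorov distance between $\sigma T$ and $T$ is at most $\rho_p(\sigma G)$.

The variable $T$ is distributed as $\|G\|$ times the maximum of $k$ independent absolute standard normals. The logarithms of these factors fluctuate around constants by $O_P(d^{-1/2})$ and $O_P(1/\log(2k))$, by the usual chi-squared and Gaussian tail estimates. Hence $W_n=D(\log T-c_n)$ is tight for suitable constants $c_n$. Along any subsequence on which $W_n$ converges in law, $W_n+D\log\sigma$ has the same limit. By independence, the characteristic function of $D\log\sigma$ tends to one near the origin, so $D\log\sigma\to0$ in probability. For balls and cubes, use $T=\|G\|$ and $T=\|G\|_\infty$.
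\end{proof}

Let $X=(X^0,X^1,U,W)$ have independent standard normal entries, where $X^0,X^1\in\R^d$, $U\in\R$, and $W$ has rows $W_1,\dots,W_d\in\R^J$. The integer $J$ is chosen below. Let $Y=X^0+X^1$, so $\theta^*=0$. Both learners will have $\bar f(x)=x^0$, and hence $\bar V=(1+r)I$. For both, $\fj(X)-\bar f(X)$ is $\N(0,\delta^2I)$ given $\fj$. Thus Assumption~\ref{ass:mean} and its refinement hold as claimed.

\paragraph{A dilation of size $\delta$.} Let $s_j$ be the sign of $\sum_{i\notin I_j}U_i$, and let $\fj(x)=x^0-\delta s_jx^1$. Put $\bar s=K^{-1}\sum_js_j$. Given the $U_i$, the vector $S$ is $\N(0,\sigma^2I)$, where
\[
\sigma^2=\frac{1+2\delta\bar s+\delta^2+r(1+\delta^2\bar s^2)}{1+r}.
\]
We have $\E[\bar s\,n^{-1/2}\sum_iU_i]=\sqrt{2(1-1/K)/\pi}$, so $\E[\bar s^2]\ge1/\pi$. As $\bar s$ is symmetric and $|\bar s|\le1$, it follows that $\P(\bar s\ge1/3)\ge(1/\pi-1/9)/2>1/10$. On this event $\sigma^2\ge1+\delta/3$. By Lemma~\ref{lem:detect}, $\rho_p(S)\to0$ forces $D\delta\to0$.

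\paragraph{A dilation of size $K\delta^2$.} Let $\xi_{l,k}\sim\N(0,I_J)$ be $\sqrt{K/n}$ times the sum of the feature $W_k$ over fold $l$. Let $v_{j,k}$ be the entrywise product of the vectors $\xi_{l,k}$, $l\ne j$, scaled to unit length. Set
\[
\fj(x)=x^0-\delta\,(v_{j,k}^\top w_k)_{k=1}^d.
\]
This is a single training algorithm, which cuts its input into $K-1$ consecutive blocks. By symmetry $\E[v_{j,k}]=0$, so $\bar f(x)=x^0$.

Let $\tilde\xi_k$ be $N^{-1/2}$ times the sum of $W_k$ over the unlabeled data, and let $\bar v_k=K^{-1}\sum_jv_{j,k}$. For a standard Gaussian vector $G$ independent of all the $W$'s,
\[
\sqrt n\,\hat\theta^+_k=\sqrt{1+r}\,G_k+\frac\delta{\sqrt K}\sum_{j=1}^Kv_{j,k}^\top\xi_{j,k}-\delta\sqrt r\,\bar v_k^\top\tilde\xi_k,
\qquad
v_{j,k}^\top\xi_{j,k}=\frac{J^{-1/2}\sum_{i=1}^J\prod_l\xi_{l,k,i}}{\big(J^{-1}\sum_{i=1}^J\prod_{l\ne j}\xi_{l,k,i}^2\big)^{1/2}}.
\]
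The coordinates $k$ are independent. Let $J\to\infty$ with everything else fixed. The numerator on the right does not depend on $j$ and is asymptotically standard normal, and each denominator tends to one. Also $v_{j,k}^\top v_{j',k}\to0$ for $j\ne j'$ by the law of large numbers, so $\|\bar v_k\|^2\to1/K$. Since $\tilde\xi_k$ is independent of the labeled data,
\[
\sqrt n\,\hat\theta^+\ \stackrel d\to\ \N\big(0,(1+r+K\delta^2+r\delta^2/K)I\big).
\]
Here $V_j=(1+r)(1+\delta^2)I$. Thus $S$ and $S^\circ$ converge in law to $\sigma G$ and $\sigma_\circ G$, where
\[
\sigma^2\ge\sigma_\circ^2=1+\frac{\delta^2(K-1)(1-r/K)}{(1+r)(1+\delta^2)}\ge1+\frac{K\delta^2}{16}.
\]
In a fixed dimension, weak convergence to a nondegenerate Gaussian law is uniform over convex sets. For each $n$ we may therefore choose $J$ so that both errors are at most $1/n$. By Lemma~\ref{lem:detect}, either of $\rho_p(S)\to0$ and $\rho_p(S^\circ)\to0$ forces $DK\delta^2\to0$.

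This proves (ii). It also proves (i), because if $\delta^2D(D+K)\not\to0$, then $D\delta\not\to0$ or $DK\delta^2\not\to0$.

For (iii), use the second learner. We have $\|G\|^2=d+O_P(\sqrt d)$ and $\chi^2_{d,1-\alpha}=d+O(\sqrt d)$, so the first probability vanishes when $(\sigma^2-1)\sqrt d\to\infty$. For the second, let $\bar\Phi$ be the normal tail function and $z=z_{1-\alpha/(2d)}$, so that $z^2\sim2\log d$. Since $\bar\Phi(t)e^{t^2/2}$ is decreasing,
\[
\P(\sigma\|G\|_\infty\le z)\le\exp\big(-2d\,\bar\Phi(z/\sigma)\big)\le\exp\big(-\alpha e^{z^2(1-\sigma^{-2})/2}\big).
\]
This vanishes when $(\sigma^2-1)\log d\to\infty$. \qed

\medskip
For the second learner, the squared norm of the remainder is of order $K\delta^2d$. With $K$ fixed and $\delta^2=d^{-3/4}$ it diverges, although Theorem~\ref{thm:mean}(ii) applies when $d=o(n^{2/5})$.

\subsection{Proof of Theorem \ref{thm:glm} (generalized linear models)}

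Let $\tilde\E_N$ denote the average over the unlabeled data. The loss $L^+(\theta)$ equals $\tilde\E_N\psi(X^\top\theta)$ plus a linear function of $\theta$. It is therefore convex, with Hessian $\tilde\E_N[\psi''(X^\top\theta)XX^\top]$. Second-moment bounds give
\[
\|\nabla^2L^+(\theta^*)-H\|_F=O_P(d/\sqrt N),\qquad
\|\tilde\E_NX^{\otimes4}-\E X^{\otimes4}\|_F=O_P(d^2/\sqrt N)=o_P(1).
\]
Hence $\sup_{\|u\|=1}\tilde\E_N(u^\top X)^4=O_P(1)$. By H\"older's inequality and the bound on $\psi'''$, the Hessian is Lipschitz in operator norm, with a constant that is $O_P(1)$.

We have $\E\|Z\|^2=d$, and \eqref{eq:pert} gives $\E\|R\|^2\le\max_j\E\|R_j\|^2\le CK\delta^2d$. Thus $\|\nabla L^+(\theta^*)\|=O_P(\sqrt{d/n})$. With probability tending to one, the Hessian is at least $I/(2M)$ on the ball of radius $(d/n)^{1/4}$ around $\theta^*$. By convexity, the minimizer is then unique and $\|\hat\theta^+-\theta^*\|=O_P(\sqrt{d/n})$. Expanding $\nabla L^+(\hat\theta^+)=0$ yields
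\[
\big\|\sqrt n\,\bar V^{-1/2}H(\hat\theta^+-\theta^*)+S\big\|=O_P\Big(\frac{d^{3/2}}{\sqrt N}+\frac d{\sqrt n}\Big)=o_P(D^{-1/2}).
\]
Theorem~\ref{thm:general} gives $\rho_p(-S)\to0$. Shifting all offsets of a set in $\A_p$ by $o(D^{-1/2})$ keeps it in $\A_p$ and, by Fact~\ref{fact:shift}, changes its measure by $o(1)$. So the error above does not affect the conclusion. Finally, $\bar\Sigma^{-1/2}=O\bar V^{-1/2}H$ for a nonrandom orthogonal matrix $O$, and $\rho_p$ is orthogonally invariant. \qed

\subsection{Proofs of Corollaries \ref{cor:sets} and \ref{cor:feasible} (confidence sets)}

\paragraph{Corollary \ref{cor:sets}.} The event $\theta^*\in\mathcal C(A)$ is the event $S\in A$, so (i) follows from Theorem~\ref{thm:general}. For (ii), we may again assume that $K\delta^2$ is small. Write $A=\{x:u^\top x\le b_u\text{ for all }u\in U\}$. By symmetry, $A$ lies in each slab $\{|u^\top x|\le b_u\}$, so $b_u\ge z_{1-\alpha/2}$. The function $q(x)=\sup_uu^\top x/b_u$ satisfies the hypotheses of Lemma~\ref{lem:cross} with $\Lambda=1/z_{1-\alpha/2}$. As in Lemma~\ref{lem:gauge}, $\E[q(G)_+]$ is bounded in terms of $\alpha$. Apply Lemma~\ref{lem:cross} with $s=1+h$ and with $h/2$ in place of $h$. \qed

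\paragraph{Corollary \ref{cor:feasible}.} The hypotheses give $\rho_\infty(S^\circ)\to0$, by Theorem~\ref{thm:general}. Conditionally on a good model $\fj$, the moment bounds give
\[
\E\|\hat V_{j,\theta^*}-V_j\|_F^2\le CKd^2/n,\qquad n\,\E\|\nabla L^{(j)}(\theta^*)\|^2\le CKd.
\]
Hence $\max_j\|\hat V_{j,\theta^*}-V_j\|=O_P(Kd/\sqrt n)=o_P(1)$. The same rate holds for the inverse square roots, by the Lipschitz property noted before \eqref{eq:pert}. Replacing $V_j$ by $\hat V_{j,\theta^*}$ therefore changes $S^\circ$ by a vector of norm $O_P((Kd)^{3/2}/\sqrt n)=o_P(1)$. The density of $\|G\|$ is bounded uniformly in $d$, and the claim follows. \qed

\end{document}
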